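\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\GTE}{\mathrm{GTE}}
\allowdisplaybreaks

\begin{document}

\title{Calibration and Near-Ties Determine What Large Seller-Side Experiments Can Learn under Multiplicative Pacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pacing feedback biases seller-side experiments, including counterfactual interleaving. We ask whether the global treatment effect can be recovered at all. In our model each request shows at most one seller, ranked by a logged prediction times a known non-increasing pacing multiplier. Up to a relative error $\delta$, a seller's expected outcome is its prediction times an unknown factor that depends on the seller and the arm. These factors and the nonzero multipliers lie in a fixed positive range, and no stock exceeds a fixed multiple of the average traffic. Let $\zeta$ bound the share of requests whose winner changes when multipliers are rounded to a fixed number of levels. As the number $N$ of sellers and the traffic per seller grow, the minimax error over all seller-side designs is of order $\delta+\zeta$. Independent randomization attains this order, with a vanishing share of probe requests and a polynomial-time estimator. We assume nothing about who competes with whom, how demand changes over time, or how steep the pacing curve is. The guarantee is asymptotic: its remainder in $N$ is $O(1/\log^*N)$, and under independent randomization no estimator does better than order $1/\log N$.
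\end{abstract}

\section{Introduction}

Two-sided platforms often test features that act on sellers, such as a new listing tool or a new delivery rule for advertisements. Each seller then has to stay in one arm for the whole test. The quantity of interest is the global treatment effect (GTE), which compares a launch to all sellers with a launch to none.

Sellers compete for the same requests, so a comparison of the two groups need not measure the GTE. Counterfactual interleaving \citep{hathuc,nandy,wangba} addresses this by scoring every seller under both arms. \citet{zhu} showed that pacing defeats the remedy. A seller's score depends on what it has already sold, and in an experiment its competitors carry sales histories from both arms. For uniformly beneficial treatments and damping pacing, they proved that the usual estimator is biased downward. They closed by asking how experiments should best be run in the presence of such loops.

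The bias can be the entire effect. Suppose that sellers come in pairs, each pair shares $2m$ requests, and each seller has $m$ units of stock. The first seller is shown until it sells out. The treatment raises its sales per impression from $1/2$ to $1$, while the second seller sells one unit per impression in either arm. A launch doubles total sales. In an experiment, however, the first seller sells $m$ units in either arm, and the sales of the second depend only on its partner's arm. The usual estimator has mean zero.

This example could be repaired by randomizing pairs. A general market offers no such repair. Every seller may compete with every other, and each stock-out passes traffic to sellers who then sell out earlier themselves. The result depends on the treated performance of all sellers, which is never observed in the control group. It is therefore unclear whether any seller-side experiment contains the information needed.

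We answer this question for large markets with one display position, known multiplicative pacing and logged predictions. Multipliers, seller effects and stocks are subject to the fixed bounds in Section~\ref{sec:model}. Two quantities decide the answer. The first is the relative error $\delta$ of the predictions that remains after each seller is allowed its own unknown factor in each arm. The second is the share $\zeta$ of near-tied requests, whose winner changes when multipliers are rounded. Our contributions are as follows.
\begin{enumerate}
\item We show that independent randomization of sellers, with a vanishing share of probe requests, estimates the GTE with error $O(\delta+\zeta)+o(1)$, uniformly over these markets (Theorem~\ref{thm:upper}). The treatment may help some sellers and hurt others. Hard stock-outs and arbitrary competition patterns are allowed.
\item We show that every seller-side design has worst-case error $\Omega(\delta+\zeta)$ (Theorem~\ref{thm:lower}). Independent randomization is thus optimal up to a constant in the large-market limit. Its worst-case error cannot vanish faster than $1/\log N$, even when $\delta=\zeta=0$ (Theorem~\ref{thm:slow}).
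\item As the main step, we prove a result on matchings. Let arriving agents choose greedily from known preference lists of any length, when it is unknown which items are available. The value of the resulting matching can be estimated, with error sublinear in the number of agents and items, from the availability of a random constant fraction of the items (Theorem~\ref{thm:matching}).
\end{enumerate}
These results identify what can be learned in the limit. The market sizes required by our upper bound are far beyond practical ones.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:experiments} defines the experiments. Section~\ref{sec:model} gives the model and the main results. Section~\ref{sec:estimator} constructs the estimator, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the proofs.

\section{Related Literature}\label{sec:literature}

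\subsection{Interference in Experiments}

The closest work is \citet{zhu}, from which we take the pipeline and the question. They determine the sign of the bias of one estimator. We study the error of the best design and estimator.

Most marketplace analyses use a mean-field or equilibrium description \citep{johari,wagerxu,chawla}. Corrections are known for allocations made by a linear program \citep{bright}, for cutoff mechanisms \citep{munro}, for pacing equilibria \citep{liao}, and for stock-outs in a fluid limit \citep{chen}. In our setting the number of distinct sellers grows, the request sequence is arbitrary, and total sales need not be the optimal value of an allocation program. Budget-split designs \citep{liu} place each seller in both arms, so they do not apply to treatments that a seller can receive in only one version.

On the minimax side, \citet{kandiros} allow outcomes to depend arbitrarily on neighbors' assignments. Consistency then requires restrictions on the interference graph, whereas ours may be complete. \citet{delarue} show that static linear estimators become useless under strong interference. We know of no earlier consistency result for paced ranking markets with an unrestricted competition pattern.

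\subsection{Matchings under Partial Information}

Ranking by a paced score is the form of allocation rule used by \citet{mehta}. We compare it with a stable matching \citep{gale}, through a quantitative form of the fact that all stable matchings cover the same vertices \citep{mcvitie}.

In graphs of bounded degree, matching sizes can be estimated by sampling a local algorithm \citep{parnas,nguyen}. In particular, \citet{floreen} truncate deferred acceptance and estimate the size of a stable matching. Our local replay adapts their idea. For unbounded degrees we repeatedly sample edges and reweight the violated ones, following \citet{clarkson} and \citet{assadi}. Those algorithms can inspect every constraint, and streaming algorithms such as that of \citet{farhadi} also read the whole input. Here a constant fraction of the input is never seen. Our new ingredients are a way to locate violated edges at unobserved vertices and an update schedule that fits within one sample. Covering an unknown set by a small known set is in the spirit of \citet{kleitman}. Averaging over widely separated scales is familiar from \citet{alon} and \citet{behnezhad}.

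\section{Seller-Side Experiments}\label{sec:experiments}

There are $N$ sellers and $H=mN$ requests, where $m$ is an integer. For each arm $a\in\{T,C\}$, the platform computes a prediction $\hat e_i^a(t)\in[0,1]$ of the outcome of showing seller $i$ at request $t$. A seller that is not retrieved has prediction zero.

\textbf{General seller-side experiments.} A seller-side experiment assigns each seller to one arm at the start. The random assignment may depend on all predictions and pacing rules, including the predictions for future requests. The platform then serves requests in any way it likes. It observes the outcome of each displayed seller in that seller's own arm.

\textbf{Bernoulli experiments.} A Bernoulli$(p)$ experiment treats each seller independently with probability $p$. This is the assignment rule analyzed by \citet{zhu}. As in counterfactual interleaving, we assume that the predictions of both arms are computed for all sellers, and that they are logged.

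\textbf{Probes.} A seller that is never shown reveals nothing, so we add a little exploration. Let $m\ge16$. Each request is independently reserved for arm $T$ with probability $m^{-1/4}$, reserved for arm $C$ with the same probability, and otherwise left alone. A request reserved for arm $a$ becomes an \emph{$a$-probe} of one seller. This is the seller with the largest $\hat e_i^a(t)$ among those whose earlier $a$-probes have total prediction below $\sqrt m$, if there are any. Sellers in both groups are eligible, so the schedule is independent of the assignment.

If the selected seller belongs to arm $a$, it is shown regardless of pacing. The expected outcome of all probes shown for one seller will be at most $\sqrt m+1$. All other requests may be served in any way, for example by counterfactual interleaving. Our estimator uses only the logs and the probe outcomes.

\section{A Model for Seller-Side Experiments under Pacing}\label{sec:model}

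\subsection{Recommendation System Pipeline}

We use a discrete version of the pipeline of \citet{zhu}, with multiplicative pacing and random outcomes. Seller $i$ has a known pacing function $\psi_i^a$ and potential outcomes $e_i^a(t)\in[0,1]$. Request $t$ has a known reserve $\underline R(t)>0$. Predictions and reserves are arbitrary fixed numbers, unaffected by the assignment. A \emph{launch} of arm $a$ starts from $S_i(0)=0$ and follows
\begin{align*}
r_i(t)&=\psi_i^a(S_i(t-1))\,\hat e_i^a(t),\\
I_i(t)&=\I\{i\text{ has the highest score and }r_i(t)\ge\underline R(t)\},\\
S_i(t)&=S_i(t-1)+I_i(t)\,e_i^a(t).
\end{align*}
Ties go to the smaller index. We call $S_i$ the sales of seller $i$, and write $S_i^{GT}$ and $S_i^{GC}$ for the two launches. The target is
\[
\GTE=\frac1H\sum_{i=1}^N\E\left[\varphi_i(S_i^{GT}(H))-\varphi_i(S_i^{GC}(H))\right],
\]
where each $\varphi_i$ is known, non-decreasing and $1$-Lipschitz, with $\varphi_i(0)=0$. The choice $\varphi_i(s)=s$ gives the GTE of \citet{zhu}, measured per request. Other choices describe effects on seller segments or on the distribution of sales.

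The assumptions involve constants $B\ge2$, $b\in\mathbb N$ and $\delta,\zeta\in[0,1/2]$, and apply to both arms.

\begin{assumption}[Damping and stock]\label{as:damping}
Each seller has a stock $0<c_i^a\le Bm$. The function $\psi_i^a$ is non-increasing, takes values in $[1/B,1]$ on $[0,c_i^a)$, and vanishes on $[c_i^a,\infty)$.
\end{assumption}

\begin{assumption}[Calibration up to seller effects]\label{as:calibration}
Outcomes at different requests are independent. There are unknown numbers $\theta_i^a\in[1/B,1]$ such that, for all $i$ and $t$,
\[
(1-\delta)\,\theta_i^a\,\hat e_i^a(t)\le\E\,e_i^a(t)\le\theta_i^a\,\hat e_i^a(t).
\]
\end{assumption}

\begin{assumption}[Near-ties]\label{as:ties}
There are known functions $\bar\psi_i^a$ that satisfy Assumption~\ref{as:damping} with the same stocks. Each is constant on the members of a partition of $[0,c_i^a)$ into at most $b$ intervals $[s,s')$, called tiers. In a launch of arm $a$, call a request irregular if its winner changes when $\psi$ is replaced by $\bar\psi$ while the states keep their launch values. The expected number of irregular requests is at most $\zeta H$.
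\end{assumption}

Assumption~\ref{as:calibration} asks the prediction model to capture how a seller's performance varies across requests. The model may misjudge the seller's overall level, and no relation between $\theta_i^T$ and $\theta_i^C$ is assumed. Thus a treatment may change item performance, the pacing rule, or both.

In Assumption~\ref{as:ties}, showing nobody counts as a possible winner. The assumption is a quantitative counterpart of the finite-ties condition of \citet{zhu}. It holds with $b=1$ and $\zeta=0$ for the \emph{stock-out rule} $\psi_i(s)=\I\{s<c_i\}$. For any right-continuous $\psi_i$, one can round the multipliers up to powers of $B^{-1/b}$. A request can then be irregular only if the two largest of its scores and its reserve are within a factor $B^{1/b}$. The slope of $\psi_i$ plays no role.

\subsection{What Can Be Estimated}

Let $L_0=1$ and $L_{r+1}=2^{L_r}$, and define $\log^*N=\min\{r:L_r\ge N\}$.

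\begin{theorem}\label{thm:upper}
Let $p\in(0,1)$. There are $C=C(B)$ and $N_0=N_0(p,B,b)$ with the following property. Suppose Assumptions~\ref{as:damping}--\ref{as:ties} hold, $N\ge N_0$ and $m\ge\max(16,b^2)$. In a Bernoulli$(p)$ experiment with probes, the estimator of Section~\ref{sec:estimator} satisfies
\[
\E\big|\widehat{\GTE}-\GTE\big|\le C\left(\delta+\zeta+m^{-1/4}+\frac1{\log^*N}\right).
\]
The estimator does not use $\delta$ or $\zeta$. Its expected running time, with real arithmetic, is polynomial in $N$ and $H$.
\end{theorem}

The intuition is that damping keeps errors from growing. When a seller's multiplier falls, its requests pass to sellers with lower scores. If predictions are calibrated, the displaced sales, weighted by the multipliers, cannot increase in this transfer. An error about one seller may travel far, but it is never amplified. This alone does not prove the theorem, because a constant fraction of the sellers is unobserved in each arm. Section~\ref{sec:estimator} deals with that difficulty.

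\subsection{What Cannot Be Estimated}

The next two results concern total sales, $\varphi_i(s)=s$. They hold even if outcomes are deterministic, $e_i^T(t)\ge e_i^C(t)$, both arms use the same predictions and pacing, and the analyst is given every outcome of every seller in its own arm.

\begin{theorem}\label{thm:lower}
Let $N$ and $m$ be sufficiently large in terms of $\delta$ and $\zeta$. For every seller-side experiment and every estimator, some market satisfying Assumptions~\ref{as:damping}--\ref{as:ties} has
\[
\E\big|\widehat{\GTE}-\GTE\big|\ge\frac{\delta+\zeta}{80}.
\]
\end{theorem}

Miscalibration lets displaced sales grow at every transfer, and near-ties let a tiny difference in sales redirect many requests. In either case a single seller can control a constant share of the market. No design observes that seller in both arms.

Let $\mathcal R_{N,m}$ be the minimax mean absolute error for total sales, over all seller-side experiments and estimators, in the class defined by Assumptions~\ref{as:damping}--\ref{as:ties}. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
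\[
\frac{\delta+\zeta}{80}\le\liminf_{N,m\to\infty}\mathcal R_{N,m}\le\limsup_{N,m\to\infty}\mathcal R_{N,m}\le C(B)\,(\delta+\zeta).
\]
Under independent randomization, slow convergence to this limit is unavoidable.

\begin{theorem}\label{thm:slow}
For every $p\in(0,1)$ there is $c>0$ such that the following holds for all large $N$ and all $m$. For every estimator based on a Bernoulli$(p)$ experiment, some market satisfying Assumptions~\ref{as:damping}--\ref{as:ties} with $\delta=\zeta=0$ has $\E|\widehat{\GTE}-\GTE|\ge c/\log N$.
\end{theorem}

Table~\ref{tab:summary} collects these conclusions.

\begin{table}[ht]
\centering
\caption{Worst-case error for total sales as $N,m\to\infty$, under Assumptions~\ref{as:damping}--\ref{as:ties}. The first row follows from the example in the Introduction.}\label{tab:summary}
\begin{tabular}{llc}
\toprule
Experiment & Estimator & Limiting error\\
\midrule
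Naive or counterfactual interleaving & Difference between groups & at least $1/2$\\
Bernoulli with probes & Section~\ref{sec:estimator} & $O(\delta+\zeta)$\\
Any seller-side experiment & Any & $\Omega(\delta+\zeta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Replay Estimator}\label{sec:estimator}

We first replace a launch by a greedy matching, and then estimate the value of that matching. Throughout, $J=\log^*N$.

A \emph{greedy instance} has a set $V$ of \emph{slots} and $M$ \emph{tokens}, which arrive in a known order. Each slot has an owner among the $N$ sellers and a value in $[0,1]$. Each token $z$ has an ordered list of slots, and $(z,v)$ is an \emph{edge} if $v$ is on that list. All of this is known. An unknown subset of the slots is \emph{present}. Each token in turn takes the first present slot on its list that is still free, if there is one. We denote the resulting matching by $\mu^*$ and the total value of its slots by $F$. Observing a seller reveals which of its slots are present.

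\subsection{From Pacing to a Greedy Matching}\label{sec:reduction}

Fix an arm and drop it from the notation. Put $Q=J^3$ and $\Delta=m/Q$. Let $\Theta$ consist of $Q$ equally spaced points from $1/B$ to $1$.

\textbf{Types.} Let $\hat\theta_i$ be the sum of $e_i(t)$ over the probes of seller $i$ for this arm, divided by the corresponding sum of $\hat e_i(t)$. Set $\hat\theta_i=1$ if the denominator is zero. The \emph{type} $x_i$ is the point of $\Theta$ nearest to $\hat\theta_i$. It is defined for all sellers and observed for those in this arm.

\textbf{Slots.} Let $u$ be a tier of seller $i$, with length $\ell_u$ and multiplier $\psi_u$ under $\bar\psi_i$. For each $x\in\Theta$, create $\lfloor\psi_u\ell_u/(x\Delta)\rfloor$ slots of \emph{size} $x\Delta/\psi_u\le B\Delta$. They are present exactly when $x_i=x$. A seller owns at most $B^2Q^2$ slots. For each $i$ and $x$, lay the slots end to end from zero in tier order, each occupying an interval as long as its size. The value of a slot is the increase of $\varphi_i$ over its interval, divided by $B\Delta$.

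\textbf{Tokens.} For each request $t$, independently draw a Poisson process of intensity $1/\Delta$ on $(0,1]$. Each point $\xi$ gives a token $(t,\xi)$, and tokens arrive in order of $t$ and then $\xi$. Thus $\E M=QN$. The \emph{bid} of tier $u$ of seller $i$ at request $t$ is $\psi_u\hat e_i(t)$. Token $(t,\xi)$ lists the slots of all tiers with bid at least $\max(\xi,\underline R(t))$. They are sorted by decreasing bid, and then by seller index, type and slot order.

The threshold $\xi$ makes a winner consume slots in proportion to its bid. It is what turns outcomes of different sizes into an ordinary matching.

Every list orders a seller's present slots as they were laid out, and contains all predecessors of any slot it contains. Hence $\mu^*$ fills them in order. If $\hat S_i$ is the total size of the matched slots of seller $i$, then
\begin{equation}\label{eq:value}
B\Delta\,F=\sum_i\varphi_i(\hat S_i).
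\end{equation}

\begin{proposition}\label{prop:reduction}
Suppose Assumptions~\ref{as:damping}--\ref{as:ties} hold, $m\ge\max(16,b^2)$ and $Q\ge\max(2,b)$. Let $S_i$ be the sales in a launch run with an independent copy of the outcomes. Then
\[
\frac1H\sum_i\E|\hat S_i-S_i(H)|\le C(B)\left(\delta+\zeta+m^{-1/4}+\sqrt{b/Q}\right).
\]
\end{proposition}

\subsection{Estimating a Greedy Matching from a Sample of Sellers}

\begin{theorem}\label{thm:matching}
Let $p\in(0,1)$ and let $N$ be sufficiently large in terms of $p$. Consider a greedy instance in which each seller owns at most $2^J$ slots and is observed independently with probability $p$. For every set of present slots, the algorithm below returns $\hat F$ with
\[
\E|\hat F-F|\le\frac{40(M+N)}{\log^*N}.
\]
Its running time, with real arithmetic, is polynomial in $M+N$.
\end{theorem}

We apply the algorithm once for each arm and set
\[
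\widehat{\GTE}=\frac{B\Delta}{H}\big(\hat F^T-\hat F^C\big).
\]

\textbf{Local replay.} Let $K$ be a large integer. Suppose each token has at most $2K$ \emph{candidates} from its list. Let $O_z^0$ be the set of present slots that are candidates of fewer than $K^2$ tokens earlier than $z$. In round $j=0,1,\ldots$, every token $z$ chooses its favorite candidate in $O_z^j$, if there is one. To obtain $O_z^{j+1}$, remove from $O_z^j$ the slots chosen in that round by tokens earlier than $z$.

Stop at a uniformly random round $\rho\in\{0,\ldots,K^2-1\}$. Call the slots in $O_z=O_z^\rho$ \emph{open for $z$}. Let $\mu$ match every slot chosen in round $\rho$ to its earliest chooser. An edge $(z,v)$ \emph{threatens} if $v$ is open for $z$, and $z$ either chose nothing in round $\rho$ or prefers $v$ to its choice.

The replay cannot be run in full, since most slots have unknown status. It can, however, be evaluated locally. Join each slot to the first $K^2$ tokens that have it as a candidate. Let $D(v)$ be the set of owners of slots within distance $2K^2$ of $v$ in this known graph. Lemma~\ref{lem:replay} shows that observing $D(v)$ determines whether $v$ is matched by $\mu$ and for which tokens it is open. Let $\chi_v$ be such an indicator, and let $\mathcal S$ be a \emph{fresh sample of rate $h$}, that is, a new independent Bernoulli$(h)$ sample of sellers. Then $\sum_v\alpha_v\chi_v$ has the unbiased Horvitz--Thompson estimate
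\begin{equation}\label{eq:ht}
\sum_v\alpha_v\chi_v\,\frac{\I\{D(v)\subseteq\mathcal S\}}{h^{|D(v)|}}.
\end{equation}

\textbf{Learning the candidates.} We want candidates for which few edges of $\mu^*$ threaten. To find them, we sample candidates according to weights and raise the weights of edges that might threaten.

The algorithm has one \emph{stage} for each multiple $k$ of $4$ in $[J/3,2J/3]$, taken in increasing order. Each token has a set $P_z$ of permanent candidates, which is initially empty. Stage $k$ has $\Lambda=N^5$ steps and the parameters
\[
K=L_k,\quad \eta=K^{-1/2},\quad \sigma_r=L_{r+1}^{-4},\quad h_r=L_{r+1}^{-6},\quad q_r=\frac{J}{\sigma_r\Lambda}\qquad(k+2\le r\le J-2).
\]
Each edge has a \emph{level} $y_{zv}$, set to zero when the stage begins. Its \emph{weight} is $\pi_{zv}=f(y_{zv})$, where $f(y)=\exp(-1/y^2)$ for $y>0$ and $f(y)=0$ otherwise. An edge is \emph{heavy} if $y_{zv}>1/L_{k+2}$. Otherwise its \emph{class} is the largest $r\le J-2$ with $y_{zv}\le1/L_r$. A token is \emph{overloaded} if its edges have total weight above one.

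One step of the stage is chosen uniformly and independently as the \emph{reporting step}. Every step proceeds as follows.
\begin{enumerate}
\item Each token $z$ that is not overloaded makes $K$ independent draws. A draw returns $v$ with probability $\pi_{zv}$, and nothing with the remaining probability. The candidates of a token are $P_z$ together with its draws, if any. With a new $\rho$, these define a local replay.
\item At the reporting step, estimate the value of $\mu$ by \eqref{eq:ht}, with a fresh sample of rate $1/K$. Record the heavy edges of the tokens that are not overloaded. Their slots join the sets $P_z$ when the stage ends.
\item Independently select class $r$ with probability $q_r$, and no class with the remaining probability. If $r$ is selected, consider only edges of class $r$ at tokens that are not overloaded. For such an edge put
\[
w(z,v)=\sum_{v'}\pi_{zv'}\,\I\{v'\in O_z\},
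\]
where $(z,v')$ runs over edges of class $r$ with $v'$ no later than $v$ on the list of $z$. Compute estimates $\hat w(z,v)$ by \eqref{eq:ht}, with one fresh sample of rate $h_r$. Call $(z,v)$ \emph{plausible} if $\hat w(z,v)\le2\eta$. \emph{Mark} a plausible edge $(z,v)$ if the plausible edges $(z',v)$ with $z'$ no later than $z$ have total weight at most $\sqrt\eta$. Raise the level of every marked edge by $\sigma_r$.
\item Lower every level by $1/\Lambda$.
\end{enumerate}
The output $\hat F$ is the average of the stage reports.

The class selections and reporting steps can be drawn in advance. If the rates of all fresh samples sum to more than $p$, return zero. Otherwise generate these samples inside the observed one, as follows. Under the desired product law, a seller belongs to at least one fresh sample with some probability $p'\le p$. Keep each observed seller with probability $p'/p$, and draw its memberships from that law conditioned on having at least one.

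Two features make the algorithm work. First, an edge can be marked even when its slot is unobserved, because marking uses the order of the list and the order of arrival. Second, light edges need many updates, but each update averages over so many of them that a very small sample suffices.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:damping}--\ref{as:ties}, the limiting minimax error of seller-side experiments is of order $\delta+\zeta$. When predictions are calibrated up to seller effects and near-ties are rare, the bias identified by \citet{zhu} can therefore be removed asymptotically, whatever the competition pattern. When either condition fails, no assignment rule removes it in all markets.

We have not determined the rate of convergence. For Bernoulli experiments with $\delta=\zeta=0$ and large $m$, it lies between $1/\log N$ and $1/\log^*N$. Our results also leave open ranked lists with several positions, pacing rules hidden from the platform, and predictions that are retrained during the experiment.

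\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Proposition~\ref{prop:reduction} and Theorem~\ref{thm:matching}, which are proved below. Take $N$ so large that $b\le J$ and $B^2Q^2\le2^J$. Fix an arm, and condition on the probe schedule, the potential outcomes and the tokens. This fixes the greedy instance and its present slots. The sellers in the arm remain a Bernoulli sample of rate $p$ or $1-p$. Since $\E M=QN$ and $\Delta/H=1/(QN)$, Theorem~\ref{thm:matching} gives
\[
\frac{B\Delta}H\,\E|\hat F-F|\le\frac{80B}J.
\]
Let $G=H^{-1}\sum_i\varphi_i(S_i(H))$ in an independent launch. By \eqref{eq:value}, the Lipschitz property and Proposition~\ref{prop:reduction},
\[
\E\left|\frac{B\Delta}HF-G\right|\le C(B)\left(\delta+\zeta+m^{-1/4}+\frac1J\right).
\]
These two bounds control $\E|B\Delta\hat F/H-G|$. As $G$ is independent of $\hat F$, Jensen's inequality lets us replace $G$ by $\E G$. Adding the errors of the two arms proves the bound. The running time follows from Theorem~\ref{thm:matching}, because $M$ is Poisson with mean $J^3N$.
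\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Unless stated otherwise, sellers use the stock-out rule, $\theta_i=1$, outcomes equal $\theta_i\hat e_i(t)$, reserves equal $1/2$, and predictions are zero. Unused sellers and requests have zero predictions.

Seller $1$ has stock $m$, and it alone has prediction $1$ on the first $m$ requests. We compare a \emph{high} launch, with $\theta_1=1$, and a \emph{low} launch, with $\theta_1=1/2$. After these requests, seller $1$ is sold out in the high launch and has sold $m/2$ in the low one.

Suppose the rest of the market can be arranged so that high sales exceed low sales by $gH$. The three markets
\[
(\theta_1^T,\theta_1^C)=(1,1),\qquad(1,\tfrac12),\qquad(\tfrac12,\tfrac12)
\]
have effects $0$, $g$ and $0$. The first two give identical data when seller $1$ is treated, and the last two give identical data when it is not. One of these events has probability at least $1/2$. The errors in the corresponding two markets sum to at least $g/2$, so one of them is at least $g/4$. We obtain $g\ge\delta/8$ and $g\ge\zeta/12$ below. This suffices, since $\max(\delta/32,\zeta/48)\ge(\delta+\zeta)/80$.

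\textbf{Case 1: Miscalibration.} Let $\delta>0$, $m\ge2/\delta$ and $N\ge2$. Arrange further sellers in layers, with earlier layers having smaller indices. Let $s_j$ be the total stock of layer $j$. Layer $1$ is one seller with stock $s_1=m$. It and seller $1$ have prediction $1$ on the next $m$ requests.

Given layer $j$, put $c_i'=\lfloor(1+\delta)c_i\rfloor$ for its sellers and $s_{j+1}=\sum_ic_i'$. Divide $s_{j+1}$ into integer stocks in $[m,2m)$ to form layer $j+1$. Then
\[
(1+\delta/2)s_j\le s_{j+1}\le(1+\delta)s_j.
\]
Append a batch of $s_{j+1}$ requests, each with prediction $1$ for one seller of layer $j$ and one of layer $j+1$. Seller $i$ of layer $j$ appears $c_i'$ times, with outcome $c_i/c_i'\in[1-\delta,1]$. Seller $i$ of layer $j+1$ appears $c_i$ times, with outcome $1$. All assumptions hold, with no irregular requests.

If layer $j$ is sold out before this batch, the batch sells out layer $j+1$. If layer $j$ has its full stock, it wins the whole batch and sells out, while layer $j+1$ keeps its full stock. By induction, the first alternative always occurs in the high launch and the second always occurs in the low launch.

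Stop at the largest $n$ with $m+s_1+\cdots+s_n\le H$. At most $N$ sellers are used, and total sales in the two launches differ by $s_n$. Finally,
\[
H/2\le H-m<\sum_{j\le n+1}s_j\le(1+2/\delta)(1+\delta)s_n\le4s_n/\delta,
\]
so $g\ge\delta/8$.

\textbf{Case 2: Near-ties.} Let $\zeta>0$, $N\ge20/\zeta$ and $m\ge6$. Put $n=\lfloor\zeta N/4\rfloor\ge\zeta N/5$. After seller $1$ come $n$ \emph{relays} and then $n$ \emph{collectors}, one for each relay. All have stock $2m$. Relays use $\psi(s)=1-s/(4m)$ on $[0,2m)$.

The next request has prediction $1/2$ for seller $1$ and for the first relay. The relay wins it only in the high launch. The relays now take turns. When a relay's turn begins, its sales are $0$ in one launch and some $\gamma\in(0,1/2]$ in the other.

Give this relay $2m$ requests with prediction $1$. At each of them, set the reserve equal to its score in the launch where its sales are lower. It wins in that launch and is below the reserve in the other. The order of its two sales levels then reverses, and their gap alternates between $\gamma$ and $1-\gamma$. Hence it wins $m$ of these requests in each launch. On the $m$ requests that it loses in the high launch, give its collector a prediction equal to the reserve, which exceeds $1/2$. Ties go to the relay. The collector therefore sells at least $m/2$ in the high launch and nothing in the low one.

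The relay's two sales levels are now $m$ and $m+\gamma$. End its turn with a request that has reserve $3/8$, prediction $1/2$ for this relay, and prediction $3/8$ for the next relay, if any. Since $\psi(m)=3/4$, the next relay wins in exactly one launch. Its turn then begins with $\gamma=3/8$.

Each relay's final sales differ by at most $1/2$ between the launches, and seller $1$ sells more in the high launch. Thus $gH\ge n(m-1)/2\ge\zeta H/12$. The construction uses $2n+1\le N$ sellers and $m+1+n(2m+1)\le H$ requests, and it is exactly calibrated. Take $\bar\psi$ to be the stock-out rule. Only the $n(2m+1)\le\zeta H$ requests in the relays' turns can be irregular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Keep the conventions of the previous proof. Let $k=\max(3,\lceil\log(2N)/\log(1/p)\rceil)$ and form $n=\lfloor N/(2k)\rfloor$ blocks. A block has $k$ \emph{hidden} sellers followed by $k$ \emph{counters}. It has its own $2mk$ requests, on which all its sellers have prediction $1$. Hidden sellers have stock $m$, $\theta^C=1/2$ and $\theta^T\in\{1/2,1\}$. In both arms, odd-numbered counters have $\theta=1$ and stock $m$, and even-numbered counters have $\theta=1/2$ and stock $m/2$.

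Suppose $X$ hidden sellers of a block have $\theta^T=1$. In the treatment launch the hidden sellers sell out after $2mk-mX$ requests, and the remaining requests sell out the first $X$ counters. The sales of the block are
\[
mk+\tfrac34mX+\tfrac14m\,\I\{X\text{ is odd}\}.
\]
Consider two priors with independent blocks. The hidden factors are uniform, conditioned on $X$ being even under the first prior and odd under the second. Any $k-1$ factors of a block are independent and uniform under both. In particular, $X$ has mean $k/2$ and variance $k/4$.

The two prior means of the GTE thus differ by $n/(4N)\ge1/(16k)$, and each prior standard deviation is at most $N^{-1/2}$. With probability at least $1-Np^k\ge1/2$, no block has all its hidden sellers treated. On that event the data have the same law under both priors. One of the two Bayes errors is therefore at least $1/(64k)-N^{-1/2}$.
\end{proof}

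The remaining proofs use a comparison lemma. In a greedy instance, let slots prefer earlier tokens, and let every vertex prefer any partner to none. All matchings use only edges with present slots. Such an edge \emph{blocks} a matching if both endpoints prefer it to what the matching gives them. No edge blocks $\mu^*$, because a token skips a present slot only when an earlier token has taken it.

\begin{lemma}\label{lem:compare}
If $n$ edges of $\mu^*$ block a matching $\mu$, then at most $2n$ slots are matched by exactly one of $\mu$ and $\mu^*$.
\end{lemma}

\begin{proof}
Every such slot is an end of a path in the symmetric difference of the matchings. On such a path, let each vertex point to its preferred incident path edge. There are more vertices than edges, so both endpoints of some edge point to it. That edge blocks the matching that does not contain it. It must therefore belong to $\mu^*$ and block $\mu$. Hence there are at most $n$ paths.
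\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Here $C$ denotes constants that depend only on $B$.

\textbf{Step 1: Estimated types.} Call a seller \emph{deficient} if its probes have total prediction below $\sqrt m$ at the end. Let $\beta_t$ be the largest prediction at request $t$ among sellers still eligible for a probe, or zero if there are none. It is determined by earlier reservations. All probes together have total prediction at most $N(\sqrt m+1)$. Therefore $m^{-1/4}\sum_t\E\beta_t\le N(\sqrt m+1)$.

A deficient seller has $\hat e_i(t)\le\beta_t$ for all $t$. The launch is independent of the schedule, so the expected launch sales of all deficient sellers are at most $\sum_t\E\beta_t\le2m^{-1/4}H$.

For any other seller, given the schedule, $\hat\theta_i$ has bias at most $\delta$ and variance at most $m^{-1/2}$. The conditional mean of $|x_i-\theta_i|$ is then at most $\delta+m^{-1/4}+1/Q$. Since $S_i(H)\le Bm+1$ and $x_i,\theta_i\ge1/B$, we obtain
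\begin{equation}\label{eq:types}
\E\sum_iS_i(H)\left|\frac1{x_i}-\frac1{\theta_i}\right|\le CH\left(\delta+m^{-1/4}+\frac1Q\right).
\end{equation}

\textbf{Step 2: Tokens track sales.} For a tier $u$ of seller $i$, let $A_u$ be the set of requests that $i$ wins while $S_i(t-1)\in u$. Let $A_u'$ consist of its regular requests, and put $s_u=\sum_{t\in A_u}e_i(t)$. Call $u$ \emph{closed} if $S_i(H)$ is at least its right endpoint. Outcomes are at most one, so
\begin{equation}\label{eq:tier}
s_u\le\ell_u+1,\qquad\text{and}\qquad s_u\ge\ell_u-1\ \text{ if $u$ is closed}.
\end{equation}
Let $Y_u$ count the tokens $(t,\xi)$ with $t\in A_u'$ and $\xi\le\psi_u\hat e_i(t)$. Put $\varepsilon_u=|\Delta Y_u-\psi_us_u/x_i|$. Then
\begin{align*}
\varepsilon_u\le{}&\Big|\Delta Y_u-\psi_u\sum_{t\in A_u'}\hat e_i(t)\Big|+|A_u\setminus A_u'|+\delta|A_u|\\
&+B\Big|\sum_{t\in A_u}\big(e_i(t)-\E e_i(t)\big)\Big|+s_u\Big|\frac1{x_i}-\frac1{\theta_i}\Big|.
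\end{align*}
Given the launch, $Y_u$ is Poisson, so the first term has second moment at most $\Delta\E|A_u|$. The event $t\in A_u$ is determined by earlier outcomes. The centered sum is therefore a martingale with second moment at most $\E|A_u|$. There are at most $bN$ tiers, and $\sum_u|A_u|\le H$. Cauchy--Schwarz, Assumption~\ref{as:ties}, \eqref{eq:types} and $b\le\sqrt m$ give
\begin{equation}\label{eq:eps}
\E\sum_u\varepsilon_u\le CH\left(\delta+\zeta+m^{-1/4}+\sqrt{b/Q}\right).
\end{equation}

\textbf{Step 3: The launch gives an almost stable matching.} Let $n_u$ be the number of present slots of tier $u$. Match the tokens counted by $Y_u$, in arrival order, to these slots in slot order. Leave any surplus tokens unmatched, and call the resulting matching $\mu$. Let $X$ consist of the tokens of irregular requests, the surplus tokens, and the unmatched present slots of closed tiers. Tier $u$ contributes
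\[
X_u=(Y_u-n_u)_++\I\{u\text{ is closed}\}(n_u-Y_u)_+
\]
vertices of the last two kinds. By \eqref{eq:tier}, $\Delta X_u\le\varepsilon_u+B+\Delta$. Also, $\Delta\E|X|\le\zeta H+\sum_u\Delta\E X_u$.

We claim that every edge blocking $\mu$ has an endpoint in $X$. Take a token $z=(t,\xi)\notin X$ and a present slot $v$ that it prefers to what $\mu$ gives it. Let $v$ belong to tier $u'$ of seller $j$. If $S_j(t-1)$ has reached the right endpoint of $u'$, then $v$ is matched to an earlier token or lies in $X$.

Otherwise, the current tier of $j$ is $u'$ or precedes it, and so bids at least $\max(\xi,\underline R(t))$. Since $t$ is regular, it has a winner, whose current tier $u$ ranks first among all current tiers. Hence $z$ is counted by $Y_u$ and is matched in $u$. Tier $u$ comes no later than $u'$ on the list of $z$. As $z$ prefers $v$, we must have $u'=u$, and $v$ is an earlier slot of $u$. It is matched to an earlier token, so the edge does not block. This proves the claim.

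At most $|X|$ edges of $\mu^*$ therefore block $\mu$. Each slot has size at most $B\Delta$. The slots that $\mu$ matches in tier $u$ have total size $(x_i/\psi_u)\Delta\min(Y_u,n_u)$, which is within $B(\varepsilon_u+\Delta X_u)$ of $s_u$. By Lemma~\ref{lem:compare},
\[
\sum_i|\hat S_i-S_i(H)|\le2B\Delta|X|+B\sum_u(\varepsilon_u+\Delta X_u).
\]
Take expectations, and use \eqref{eq:eps} and $bN(B+\Delta)=H(bB/m+b/Q)$.
\end{proof}

We turn to Theorem~\ref{thm:matching}. Fix the present slots, and hence $\mu^*$. Until the last paragraph, assume that all fresh samples are available, whatever the sum of their rates. In stage $k$ put $d=2^{K^3}$. We take $N$ large and use the following facts, which hold uniformly over stages:
\begin{itemize}
\item $K\ge L_{\lceil J/3\rceil}$ exceeds any fixed power of $2^J$;
\item $d^2\le2^{2^K}=L_{k+2}\le L_{J-3}<\log_2\log_2N$;
\item $\log_2N\le L_{J-1}<N$, and hence $\sum_rq_r\le J^2/N\le1$;
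\item there are at least $J/13$ stages.
\end{itemize}
A token that is not overloaded has at most $\exp(L_{k+2}^2)$ heavy edges. Since $L_k+\exp(L_{k+2}^2)\le L_{k+4}$, induction gives $|P_z|\le K$ during stage $k$. Each token thus has at most $2K$ candidates, as the local replay requires.

\begin{lemma}\label{lem:replay}
The local replay has the following properties.
\begin{enumerate}
\item[(a)] A slot that is open for a token is open for all earlier tokens.
\item[(b)] Every edge blocking $\mu$ either threatens or meets an exceptional set of vertices, whose expected size is at most $4M/K$.
\item[(c)] Given the candidates and $\rho$, observing $D(v)$ determines whether $v$ is matched by $\mu$ and for which tokens it is open. If all $\alpha_v\ge0$, the conditional variance of \eqref{eq:ht} is at most
\[
2^Jd^2h^{-d}\Big(\max_v\alpha_v\Big)\sum_v\alpha_v.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
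Part (a) holds in round zero and is preserved by every update.

For (b), call a slot \emph{saturated} if it is a candidate of at least $K^2$ tokens. There are at most $2M/K$ saturated slots. Call a token \emph{bumped} in a round if an earlier token chooses the same slot. A bumped token loses that candidate permanently, so it is bumped in at most $2K$ rounds. The expected number of tokens bumped in round $\rho$ is thus at most $2M/K$. These tokens and the saturated slots form the exceptional set.

Suppose $(z,v)$ blocks $\mu$ and avoids this set. Then $v\in O_z^0$, and $\mu$ gives $z$ its choice in round $\rho$, if it has one. The earliest chooser of a slot in one round chooses it again in the next. If $v$ had been removed from the open set of $z$, it would therefore be matched by $\mu$ to a token earlier than $z$. This contradicts blocking. Hence $v\in O_z$, and the edge threatens.

For (c), a token only chooses among its neighbors in the graph defining $D(v)$. By induction, the set of tokens for which $v$ is open in round $j$ depends only on slots within distance $2j$ of $v$. Whether $v$ is chosen in that round depends only on slots within distance $2j+2$. This proves the first assertion.

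The graph has degree at most $K^2$, so a ball of radius $2K^2$ has at most $2K^{4K^2}\le d$ vertices. Thus $|D(v)|\le d$, and each seller lies in at most $2^Jd$ of these sets. Each $D(v)$ then meets at most $2^Jd^2$ of them. Two terms of \eqref{eq:ht} are independent if their sets are disjoint. Otherwise their covariance is at most $\alpha_v\alpha_{v'}h^{-d}$. Summing gives the bound.
\end{proof}

The next lemma says that the marked edges have little weight, yet include almost all the threatening edges that matter.

\begin{lemma}\label{lem:mark}
Condition on the state at the start of a step and on the selection of class $r$. The marked edges have total weight at most $\sqrt\eta\,|V|$. In expectation, at most $5\sqrt\eta\,M$ edges of $\mu^*$ have class $r$, belong to a token that is not overloaded, threaten, and are not marked.
\end{lemma}

\begin{proof}
The marked edges at any one slot have total weight at most $\sqrt\eta$, which proves the first assertion.

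Fix a token $z$ that is not overloaded. We first show that its threatening edges have total weight at most $\eta$, except with probability $e^{-\eta K}$. The set $O_z$ depends only on $\rho$ and the candidates of earlier tokens, so it is independent of the draws of $z$. Condition on $O_z$, and take the shortest prefix of the list whose open slots have weight above $\eta$. If there is no such prefix, the assertion is immediate. Otherwise some draw hits an open slot of this prefix, except with probability $(1-\eta)^K\le e^{-\eta K}$. All threatening edges then lie in a strictly shorter prefix, and have weight at most $\eta$.

Now condition on all candidates and on $\rho$. An edge of class $r$ has weight at most $\exp(-L_r^2)$. Moreover $h_r=2^{-6L_r}$ and $L_r\ge d^2$. By Lemma~\ref{lem:replay}(c),
\[
\operatorname{Var}\hat w(z,v)\le d^3\exp(6L_rd-L_r^2)\le\eta^4.
\]
So each estimate is within $\eta$ of $w(z,v)$, except with probability $\eta^2$. Both $w(z,\cdot)$ and $\hat w(z,\cdot)$ are non-decreasing along the list.

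Call $z$ \emph{accurate} if the following two conditions hold:
\begin{enumerate}
\item[(i)] all its threatening edges of class $r$ are plausible;
\item[(ii)] its plausible edges to slots open for it have total weight at most $3\eta$.
\end{enumerate}
For (i), consider the last threatening edge $(z,v)$ of class $r$, if any. Every edge contributing to $w(z,v)$ threatens. Condition (i) thus holds whenever the threatening weight is at most $\eta$ and this one estimate has error at most $\eta$. For (ii), consider the first edge of class $r$ with $w(z,v)>3\eta$, if any. If its estimate has error at most $\eta$, then neither it nor any later edge is plausible, and (ii) holds. Hence $z$ is inaccurate with probability at most $e^{-\eta K}+2\eta^2\le\eta$.

A token that is not overloaded has total weight at most one. The expected total weight of plausible edges $(z,v)$ with $v\in O_z$ is therefore at most $4\eta M$. Call a slot \emph{crowded} if these edges put weight above $\sqrt\eta$ on it. The expected number of crowded slots is at most $4\sqrt\eta\,M$.

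Let $(z,v)$ be a threatening edge of class $r$, with $z$ accurate and $v$ not crowded. It is plausible by (i). By Lemma~\ref{lem:replay}(a), $v$ is open for every token up to $z$. The plausible edges from these tokens to $v$ thus have weight at most $\sqrt\eta$, and $(z,v)$ is marked. Each vertex meets at most one edge of $\mu^*$, so the expected number of exceptions is at most $\eta M+4\sqrt\eta\,M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Fix a stage. Terms written $o(\cdot)$ are uniform over stages and instances as $N\to\infty$.

\textbf{Step 1: Few tokens are overloaded.} For an edge of class $r$ at level $y$,
\begin{equation}\label{eq:raise}
f(y+\sigma_r)\le2f(y)+N^{-2}.
\end{equation}
Indeed, $(\log f)'(y)=2/y^3$. If $y\ge1/L_{r+1}$, the raise increases $\log f$ by at most $2/L_{r+1}\le\log2$. Otherwise $r=J-2$, and by monotonicity $f(y+\sigma_r)\le2\exp(-L_{J-1}^2)\le N^{-2}$.

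Consider the potential
\[
\Phi=\sum_{(z,v)}\int_0^{y_{zv}}f(s)\,ds.
\]
It starts at zero and is never negative. Let $W_\nu$ be the total weight at the start of step $\nu$, so that $W_1=0$. By \eqref{eq:raise} and Lemma~\ref{lem:mark}, the raises in a step that selects class $r$ increase $\Phi$ by at most
\[
\sigma_r\big(2\sqrt\eta\,|V|+M|V|N^{-2}\big).
\]
Since $f$ is non-decreasing, the lowering in step $\nu$ decreases $\Phi$ by at least $W_{\nu+1}/\Lambda$. There are at most $J$ classes, each has $\Lambda q_r\sigma_r=J$, and $|V|\le2^JN$. Consequently,
\begin{equation}\label{eq:load}
\frac1\Lambda\sum_{\nu=1}^\Lambda\E W_\nu\le J^2\big(2\sqrt\eta\,|V|+M|V|N^{-2}\big)=o\!\left(\frac{M+N}J\right).
\end{equation}
At most $W_\nu$ tokens are overloaded at step $\nu$.

\textbf{Step 2: Few light edges of $\mu^*$ threaten.} Let $U_\nu$ count the edges of $\mu^*$ that, at step $\nu$, threaten, are not heavy, and belong to a token that is not overloaded. Every class has $q_r\sigma_r=J/\Lambda$. By Lemma~\ref{lem:mark}, the expected total raise of the edges of $\mu^*$ in this step is at least
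\[
\frac J\Lambda\big(\E U_\nu-5J\sqrt\eta\,M\big).
\]
Heavy edges are never raised, so no level exceeds one. The total lowering during a stage is one. Each edge is therefore raised by at most two in total, and
\begin{equation}\label{eq:threat}
\frac1\Lambda\sum_{\nu=1}^\Lambda\E U_\nu\le\frac{2M}J+5J\sqrt\eta\,M=\frac{2M}J+o\!\left(\frac MJ\right).
\end{equation}

\textbf{Step 3: The reports are accurate on average.} The reporting step is uniform and does not affect the evolution within its stage. Hence \eqref{eq:load} and \eqref{eq:threat} apply to it.

By Lemma~\ref{lem:replay}(b), an edge of $\mu^*$ that blocks the reported matching either meets the exceptional set or threatens. If it threatens, then it belongs to an overloaded token, or is counted by $U_\nu$, or is a recorded heavy edge. An edge from a token to one of its candidates never threatens. In the last case, therefore, the edge is not yet permanent, and it becomes permanent at the end of the stage.

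Let $Z_k$ be the number of edges of $\mu^*$ that first become permanent in stage $k$. By Lemma~\ref{lem:compare}, the expected absolute difference between $F$ and the value of the reported matching is at most
\[
\frac{4M}J+2\E Z_k+o\!\left(\frac{M+N}J\right).
\]
By Lemma~\ref{lem:replay}(c), the report estimates that value with conditional variance at most $4^Jd^2K^dN$. This is $N^{1+o(1)}$, because $2^J\le K\le d<\log_2\log_2N$. The sampling error is thus $o(N/J)$.

Each edge becomes permanent at most once, so $\sum_kZ_k\le M$. Averaging over at least $J/13$ stages gives
\[
\E|\hat F-F|\le\frac{30M}J+o\!\left(\frac{M+N}J\right).
\]

\textbf{Step 4: One observed sample suffices.} The expected sum of the rates of all fresh samples is
\[
\sum_k\Big(\frac1{L_k}+\sum_r\Lambda q_rh_r\Big)=\sum_k\Big(\frac1{L_k}+\sum_r\frac J{L_{r+1}^2}\Big)\le\frac{2J^3}{L_{\lceil J/3\rceil}}.
\]
By Markov's inequality, the sum exceeds $p$ with probability $o(1/J)$. On that event the algorithm returns zero, with error at most $M$. Otherwise its samples have exactly the law assumed above. This proves the error bound for large $N$.

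There are at most $JN^5$ steps, and each takes polynomial time. To evaluate \eqref{eq:ht}, run the replay with all slots of unsampled sellers declared absent. By Lemma~\ref{lem:replay}(c), this gives the correct indicator whenever $D(v)$ is contained in the sample.
\end{proof}

\end{document}
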